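# A MINIMAX THEORY OF REASONING REPAIR FROM WEAK ERROR LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much an imperfect first-error localizer reduces the cost of generating a correct proof of $L$ steps. The generator extends every valid prefix validly with probability at least $\beta$. A search may regenerate from any earlier prefix, but sees only a verdict on the whole proof and a list of at most $k$ suspect steps. Without the list, the worst-case cost is of order $\beta^{-L}$ attempts. If the list always contains the first error, the minimax cost is $L\beta^{-k}$ up to logarithmic factors, for fixed $k$ and $\beta$ bounded away from one. If it misses at most a fraction $\delta>0$ of the failures from each valid prefix, the cost is exponential again. For $k=1$ its growth rate per step is exactly $\log(1+\delta(1-\beta)/\beta)$. For $k=2$ the rate is asymptotic to $\log^2(1/\beta)/\log(1/\delta)$ as $\delta\to0$, and for larger $k$ we determine it within a factor $\binom k2$ in the same limit. Finally, for i.i.d. continuous scores coupled to validity by a fixed threshold, regenerating from the largest score is exactly optimal among searches that observe only the verdict and the maximum. It costs $\exp\{(2+o(1))\sqrt{L\log(1/\beta)}\}$ attempts.

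## 1 INTRODUCTION

Anonymous (2027) find that the largest whitened residual-stream increment of a prover marks its first rejected step in 17–29% of eligible failed proofs. No fixed level of the increment identifies failure, so they propose a trace-relative coupling based on the rank of a step within its proof. A principal reason to locate an error is to repair it. This leads to the question we answer: *when can a relative, retrospective and mostly wrong localizer take the place of a step verifier, and at what cost?*

Suppose each step is valid with probability $\beta$. Independent sampling needs $\beta^{-L}$ attempts, and a step verifier needs about $L/\beta$. A list of suspects does not simulate such a verifier, even if it has two entries and always includes the first error. For example, a localizer can accuse step 1 on every trace, whether or not that step is valid.

We show that such a list nevertheless removes the exponential cost. If the first error is always among $k$ listed steps, the exponent $L$ falls to $k$, however the other entries are chosen. This gain is fragile in a precise way. For fixed $\beta$ and $k$, polynomial worst-case cost is possible exactly when the miss rate satisfies

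$$\delta=O\!\left(\frac{\log L}{L}\right)\quad(k=1),\qquad\qquad \delta\le e^{-\Omega(L/\log L)}\quad(k\ge2).$$

The gap arises because search produces traces that the generator rarely would, and a second list entry can hide an error until the search reaches such traces.

**Contributions.**

- A near-linear search for lists that never miss, with a lower bound matching it up to logarithms for fixed $k$ and $\beta$ bounded away from one (Section 3.1).
- The exact exponential rate for a single guess of any given accuracy (Section 3.2).
- The small-$\delta$ rate for longer lists, exact for $k=2$ and within a factor $\binom k2$ in general (Section 3.3).
- The exact optimal cost of argmax feedback under threshold coupling with i.i.d. scores (Section 3.4).

The first three results allow arbitrary dependence between steps.

## 2 SEARCH MODEL AND EVALUATION TARGET

**Traces and the first error.** A generator draws each step from a kernel $\pi(\cdot\mid x)$ given the prefix $x$. We use the same symbol for the law of the completed trace, which has $L$ steps. The empty prefix is valid, and every prefix of a valid prefix is valid. A trace $y$ is accepted if it is valid. Otherwise it is rejected, and $t^*(y)$ is the length of its shortest invalid prefix.

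**Hypothesis 1 (Step competence).** From every valid prefix of length less than $L$, the next step is valid with probability at least $\beta\in(0,1)$.

Throughout, $\varepsilon=1-\beta$ and $b=\log(1/\beta)$.

**Localizers.** A localizer assigns to each rejected trace a list $\Lambda(y)\subseteq\{1,\dots,L\}$ with $|\Lambda(y)|\le k$. It may use the whole trace. Accepted traces have the empty list. A trace is *missed* if it is rejected and $t^*(y)\notin\Lambda(y)$.

**Hypothesis 2 (Miss rate).** For every valid prefix $x$,
$$\pi(\text{missed}\mid x)\le\delta\,\pi(\text{rejected}\mid x). \tag{1}$$

For $k=1$, this says that the exact-localization rate is at least $1-\delta$ from every valid starting point. If $\Lambda$ lists the $k$ largest scores, then $\delta=0$ is a trace-relative coupling: the first error has rank at most $k$ in its own proof.

**Searches and cost.** An *attempt* chooses the empty prefix or a proper prefix of an earlier trace, samples a fresh completion, and returns its verdict and list. A *search* is any adaptive, randomized sequence of attempts. It may know $L,\beta,k,\delta$ and retain all earlier traces. Steps are opaque to it, so anything read from their content counts as part of the localizer. The cost is the number of attempts up to and including the first acceptance. We study

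$$C_L(\beta,k,\delta)=\inf_{\text{searches}}\ \sup_{\text{instances}}\ \mathbb E[\text{cost}], \tag{2}$$

where the supremum is over instances satisfying Hypotheses 1 and 2.

## 3 CONDITIONAL REPAIR LAWS

### 3.1 LISTS THAT ALWAYS CONTAIN THE FIRST ERROR

**Theorem 1 (Near-linear repair).** *Let $1\le k\le L$, and let $m$ be the least positive integer with $Lm^{k-1}(1-\beta)^m\le1/2$. Then*

$$\lfloor L/k\rfloor(\beta^{-k}-1)\ \le\ C_L(\beta,k,0)\ \le\ 2Lm^k. \tag{3}$$

*Here $m=O(\beta^{-1}(\log L+k\log(2k/\beta)))$. For fixed $k$ and $\beta$ bounded away from one, the cost is therefore $L\beta^{-k}$ up to a factor polylogarithmic in $L/\beta$.*

The obvious rules do not achieve this. Regenerating from the earliest suspect is independent sampling when the list is $\{1,t^*\}$. Regenerating from the latest suspect never repairs an early error when the list is $\{t^*,L\}$. Our search uses *absence* from the list: an unlisted step is valid whenever its parent is valid, so its siblings can be dropped.

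**Probability-valued localizers.** Suppose a localizer outputs a distribution over steps and always gives the first error mass at least $p>0$. The steps of mass at least $p$ form a list of size at most $\lfloor1/p\rfloor$. Every fixed $p>0$ therefore suffices for near-linear repair.

**Causal scores.** Call a score *causal* if it depends only on the prefix ending at its step, as residual increments do. For top-$k$ lists of causal scores the search needs no completions. For fixed $k$ and $\beta$ it generates $L\,\mathrm{polylog}(L)$ *steps* in total (Appendix A.1). The lower bounds in Theorems 1–3 hold for lists of this form, even if the search sees every score.

### 3.2 A SINGLE GUESS OF GIVEN ACCURACY

**Theorem 2 (Exact rate for one guess).** *For $\delta\in[0,1]$, put $A=1+\delta(1-\beta)/\beta$. Then*

$$\tfrac12A^L\ \le\ C_L(\beta,1,\delta)\ \le\ e^2\,\frac L\beta\,A^L. \tag{4}$$

The upper bound is achieved by regenerating from the flagged step, with occasional restarts. Concavity gives $\log A\ge\delta b$. Thus a guarantee of 25% accuracy, taken alone, removes at most a quarter of the exponent of independent sampling.

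### 3.3 LISTS THAT OCCASIONALLY MISS

Define

$$a(u)=-\log(1-u),\qquad \lambda(u)=-\log(1-\varepsilon/u). \tag{5}$$

Suppose a fraction $u$ of the possible next steps are suspects, including all the errors. Avoiding the suspects adds $a(u)$ to the log-likelihood ratio of the search against the generator. Accepting a suspect loses $\lambda(u)$ in the log-probability of validity.

There is a unique $g_k=g_k(\beta)>0$ that admits a ladder

$$1=u_0>u_1>\dots>u_{k-1}=\varepsilon,\qquad \lambda(u_{j-1})\,a(u_j)=g_k\quad(1\le j<k). \tag{6}$$

It satisfies $g_2=b^2$, and $g_k\sim\varepsilon^{k/(k-1)}$ as $\varepsilon\to0$ (Appendix A.3).

**Theorem 3 (Rate for longer lists).** *Fix $\beta\in(0,1)$ and $k\ge2$, and write $\Delta=\log(1/\delta)$.*

*(i) For all $L$ and all $\delta\in(0,1]$,*
$$C_L(\beta,k,\delta)\ge\frac12\exp\left\{\frac{g_kL}{\Delta+\log k+2g_k/b}\right\}. \tag{7}$$

*(ii) For every $\zeta>0$ there is $\delta_0>0$ such that, for all $L$ and all $\delta\in(0,\delta_0]$,*
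$$C_L(\beta,k,\delta)\le L\,\Delta^{6k}\exp\left\{\Big(\tbinom k2g_k+\zeta\Big)\frac L\Delta\right\}. \tag{8}$$

For $k=2$ the leading constants agree, so the rate is asymptotic to $b^2/\log(1/\delta)$. Squaring a small miss rate only halves the exponent. For any fixed $k\ge2$, with $\delta\to0$ first and then $\varepsilon\to0$, the rate has order $\varepsilon^{k/(k-1)}/\log(1/\delta)$.

**Corollary 4 (Threshold for polynomial repair).** *Fix $\beta$ and $k$, and let $\delta$ depend on $L$. For $k=1$, $C_L$ is polynomially bounded if and only if $\delta=O(\log L/L)$. For $k\ge2$, it is polynomially bounded if and only if $\log(1/\delta)=\Omega(L/\log L)$.*

This follows from (4), (7) and (8). Since $C_L$ is nondecreasing in $\delta$, we may assume $\Delta\le L$ when applying (8).

### 3.4 THE LARGEST SCORE UNDER THRESHOLD COUPLING

The idealized model of Anonymous (2027) has additional structure: the first error is the first score above a tolerance $\tau$.

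**Theorem 5 (Exact optimality of argmax repair).** *Suppose every generated step receives an independent score with continuous distribution function $F$, and a prefix is valid exactly when all its scores are at most $\tau$. Let $F(\tau)=\beta\in(0,1)$. Each attempt reveals its verdict and the position and value of its largest score. Among all searches, including those that know $F$ and $\tau$, the minimum expected cost is*

$$T_L(b)=\sum_{i\ge0}\binom{L+i-1}{i}\frac{b^i}{i!}. \tag{9}$$

*It is attained by always regenerating the latest trace from its largest-scoring step. For fixed $\beta$ and $L\to\infty$,*

$$T_L(b)\sim\frac{e^{b/2}}{2\sqrt\pi\,(bL)^{1/4}}\;e^{2\sqrt{bL}}. \tag{10}$$

The optimal rule uses neither $F$, $\tau$ nor the value of the maximum. Its localization accuracy is only of order $1/L$, since the argmax is uniform among about $\varepsilon L$ exceedances. Yet its cost is subexponential, whereas Theorem 2 gives localizers with 99% accuracy and exponential cost. Accuracy alone therefore does not rank localizers by their value for repair.

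## 4 RELATED WORK

**Localization and verifier-guided search.** First-error identification is a standard evaluation target (Zheng et al., 2025), and regenerating from a supplied error location helps in practice (Tyen et al., 2024). Botta et al. (2025) prove query savings from a verifier that decides whether a prefix can be completed. Shalev-Shwartz & Shashua (2025) combine a condition similar to Hypothesis 1 with learned backtracking. The closest robustness result is that of Rohatgi et al. (2025), whose backtracking walk tolerates multiplicative errors in a value function. Azarmehr et al. (2026) characterize optimal rewinding in a Markov chain with observed states. Our searches receive neither states nor value estimates. We are not aware of earlier minimax bounds for first-error lists.

**Unreliable answers and pruning.** Classical noisy search assumes that each answer is correct with probability above one half (Feige et al., 1994; Emamjomeh-Zadeh et al., 2016). Here false accusations may be persistent and may outnumber true ones. The pruning in Theorem 1 is related to representative families (Monien, 1985) and sunflower plucking (Razborov, 1985).

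**Extremal dynamics.** Resampling the worst component is the rule of Bak & Sneppen (1993), whose stationary threshold was established by Hénard (2026). That model resamples a neighborhood, whereas regeneration resamples a suffix. The proof of Theorem 5 borrows the conditional lower bounds, or locking thresholds, of Meester & Znamenski (2003). We add a potential that compares all searches. Growth of the form $e^{2\sqrt n}$ also appears in counts of increasing subsequences (Lifschitz & Pittel, 1981).

## 5 DISCUSSION AND CONCLUSION

A fixed threshold is not needed for efficient repair. A constant bound on the rank of the first error suffices, even when most suspects are innocent. High average recall does not suffice, and its worst-case value differs sharply between one guess and two. For an internal signal such as the residual jump, this suggests measuring whether an error keeps its rank after the later steps have been repaired.

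**Limitations.** Theorems 1–3 are worst-case statements about black-box search, and we have not tested their hypotheses on trained provers. Hypothesis 1 excludes dead ends, so in applications "valid" must mean correct and still completable. The logarithmic factor in Theorem 1 and the constant in Theorem 3 for $k\ge3$ remain open. Theorem 5 requires independent scores and does not cover searches that observe the whole score vector.

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.

## A PROOFS

### A.1 Proof of near-linear repair

**The search.** By induction, the law of every attempted trace is absolutely continuous with respect to $\pi$. Since $\delta=0$, almost surely no attempt is missed.

Maintain a tree of prefixes, initially the root alone. Separately sampled steps count as distinct nodes. Stop at the first acceptance. In round $t=1,\dots,L$, perform three operations.

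1. *Grow.* Make $m$ attempts from every leaf. The first new step of each becomes a new leaf $z$, which carries the list $\Lambda_z$ of that attempt.
2. *Contract.* While some leaf $z$ and some position $s\le t$ with $s\notin\Lambda_z$ are such that the node $z_{\le s}$ has siblings, delete those siblings and their subtrees.
3. *Discard.* Delete every leaf $z$ with $\Lambda_z\subseteq\{1,\dots,t\}$. Then delete every node of smaller depth that has no descendant at depth $t$.

**Size.** Consider a leaf $z$ that survives round $t$. Every position at which its path has a sibling lies in $\Lambda_z\cap\{1,\dots,t\}$. By the discard rule, this set has at most $k-1$ elements. Thus each path branches at most $k-1$ times, with degree at most $m$. The tree has at most $m^{k-1}$ leaves, and the whole run uses at most $Lm^k$ attempts.

**Correctness.** Except with probability $Lm^{k-1}(1-\beta)^m\le1/2$, every valid leaf that is grown receives a valid child. On this event, until an acceptance occurs, the root survives and every valid internal node has a valid child in the tree. We check that each operation preserves this property.

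- Growing preserves it by the definition of the event.
- In a contraction, if $z_{<s}$ is valid then so is $z_{\le s}$. Otherwise $s$ would be the first error of the attempt that produced $z$, and would belong to $\Lambda_z$.
- A discarded leaf is invalid, because its rejected attempt has $t^*\le t$. Every valid node has a valid leaf below it, so discarding deletes no valid node.

Hence a valid trace is generated by round $L$. Restarting after unsuccessful runs gives the upper bound in (3).

To bound $m$, let $B=\log(2L)+k\log(2k/\beta)$. Since $k\log B\le k\log k+B$, the choice $m=\lceil cB/\beta\rceil$ satisfies $\beta m\ge\log(2L)+k\log m$ for a large absolute constant $c$.

**Causal scores.** Break ties by position. Generate only the next step, let $\Lambda_z$ be the top-$k$ list of the prefix $z$, and omit the discard operation. An error in the top $k$ of a completion is in the top $k$ of every prefix containing it, so contraction remains safe. There are now at most $m^k$ leaves after each round. With $m$ chosen so that $Lm^k(1-\beta)^m\le1/2$, a run generates at most $Lm^{k+1}$ steps. One of its final leaves is accepted with probability at least $1/2$.

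**Lower bound.** Let $n=\lfloor L/k\rfloor$ and divide the first $nk$ positions into $n$ blocks. Steps in these positions are independently good with probability $\beta$, and later steps are always good. A prefix is valid if all its steps are good. The list is the first block containing a bad step. This is the top-$k$ list of the causal score that equals $i$ on block $i$ if all earlier blocks are good, and zero otherwise.

Fix the search's internal randomness. Let $D$ be the largest number of initial good blocks in any trace so far. The history is an intersection of events, each saying that one sampled block is or is not entirely good. Different block indices involve independent variables, and at index $D+1$ only events of the second kind occur.

Harris's inequality says that an increasing and a decreasing event of independent variables are negatively correlated (Harris, 1960). So block $D+1$ of the next attempt is good with conditional probability at most $\beta^k$. An attempt can increase $D$ only if it regenerates all later blocks. Its expected increase is therefore at most $\sum_{j\ge1}\beta^{kj}=1/(\beta^{-k}-1)$. Acceptance requires $D=n$, which proves the lower bound. □

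### A.2 Hidden errors and the exact rate for one guess

**Lemma 6 (Hidden errors).** *Suppose each step has a label drawn from a law depending only on the earlier labels in its prefix, and lists and scores depend only on labels. Given the labels, steps are independently good, each with a probability determined by the labels of its prefix, including its own. A prefix is valid if all its steps are good. If the product of these probabilities is at most $q$ for every label sequence of length $L$, then every search has expected cost at least $1/(2q)$.*

*Proof.* Run the search with every verdict replaced by rejection and every list computed from the labels. Its choices then depend only on labels and its own randomness, so each attempted trace is valid with probability at most $q$. The real run agrees with this one until its first acceptance. Hence $\mathbb P(\text{cost}\le n)\le nq$, and $\mathbb E[\text{cost}]\ge\sum_{n\ge0}(1-nq)_+\ge1/(2q)$. □

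**Lower bound in Theorem 2.** Label each step *loud* with probability $\varepsilon(1-\delta)$ and *quiet* otherwise. Loud steps are bad. Quiet steps are good with probability $\beta/(\beta+\delta\varepsilon)=1/A$, so each step is good with probability $\beta$. Give loud steps score one and quiet steps score zero, and list the earliest maximum. The first error is loud with conditional probability $1-\delta$, and it is then listed. Lemma 6 applies with $q=A^{-L}$.

**Upper bound.** We may assume that every rejected trace has exactly one listed step. A run starts at the empty prefix. After each rejection it ends with probability $r=\beta/L$, and otherwise regenerates from the listed step. Its expected cost is at most $L/\beta$.

For a valid prefix $x$, define:

- $\beta_x$, the probability that the next step is valid;
- $\sigma_x$, the probability that the next step is invalid and the trace is missed;
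- $d(x)=\pi(\text{missed}\mid x)\le\delta$;
- $W(x)$, the probability that a run from $x$ reaches acceptance without a miss.

At valid complete traces, $d=0$ and $W=1$. Let $Q$ generate each step conditionally on its validity, and write $z$ for the next prefix. Conditioning on the first new step gives

$$d(x)=\sigma_x+\beta_x\mathbb E_Qd(z),\qquad W(x)=\beta_x\mathbb E_QW(z)+(1-r)(1-\beta_x-\sigma_x)W(x).$$

These identities imply

$$\frac{\sigma_x}{\beta_x}\le d(x)-\mathbb E_Qd(z)+\frac{\delta\varepsilon}\beta,\qquad W(x)\ge\frac{\mathbb E_QW(z)}{1+\sigma_x/\beta_x+1/L}.$$

Along a $Q$-path $x_0,\dots,x_L$, the first inequality telescopes to $\mathbb E_Q\sum_{t<L}\sigma_{x_t}/\beta_{x_t}\le\delta+L(A-1)$. Iterating the second and applying Jensen's inequality,

$$W(\emptyset)\ge\mathbb E_Q\prod_{t<L}\Big(1+\frac{\sigma_{x_t}}{\beta_{x_t}}+\frac1L\Big)^{-1}\ge\Big(A+\frac2L\Big)^{-L}\ge e^{-2}A^{-L}.$$

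Independent runs and Wald's identity give (4). □

### A.3 The ladder and the lower bound for longer lists

**The ladder.** For $g>0$, put $\phi_g(u)=1-e^{-g/\lambda(u)}$ on $(\varepsilon,1]$ and $\phi_g(u)=0$ on $[0,\varepsilon]$. This function is continuous, and it increases strictly in both $u$ and $g$ where it is positive. Its $(k-1)$-fold iterate at $u=1$ tends to zero as $g\downarrow0$ and to one as $g\to\infty$. So that iterate equals $\varepsilon$ for exactly one $g$. Since $\phi_g(1)<1$, the iterates decrease strictly, which gives (6).

For $k=2$, $g_2=\lambda(1)a(\varepsilon)=b^2$. If $g=c\,\varepsilon^{k/(k-1)}$ and $\varepsilon\to0$, induction shows that the $j$th iterate is asymptotic to $c^j\varepsilon^{j/(k-1)}$ for $j\le k-1$. Comparing $c<1$ and $c>1$ gives $g_k\sim\varepsilon^{k/(k-1)}$.

**The instance.** Labels are generated by an automaton that holds a list, initially empty. Put $r_j=\lceil\log(k/\delta)/a(u_j)\rceil$ for $1\le j<k$.

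- When the list has $j<k$ entries, the next step is a *suspect* with probability $u_j$ and *plain* otherwise. A suspect joins the list and is bad with probability $\varepsilon/u_j$. A plain step is good.
- When the list has $1\le j<k$ entries and $r_j$ consecutive plain steps occur, the list is emptied.
- When the list has $k$ entries, it is frozen and all later steps are plain.

The localizer returns the final list.

Each step is bad with probability at most $\varepsilon$, so Hypothesis 1 holds. The first error joins the list and can be missed only if the list is later emptied. Until then the list size only increases. Given the trace up to its first error, the probability of a later emptying is thus at most $\sum_{j=1}^{k-1}(1-u_j)^{r_j}\le\delta$. This proves Hypothesis 2.

Call the stretches between emptyings *cycles*. To use causal scores instead, give suspects in cycle $c$ the score $c$ and plain steps the score zero. The top-$k$ list then contains the automaton's list and still depends only on labels.

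**Every label sequence is unlikely to be valid.** If the list ever has $k$ entries, the trace is invalid because $u_{k-1}=\varepsilon$. Otherwise, every cycle begins with a suspect because $u_0=1$. The $j$th suspect of a cycle and the plain steps following it occupy at most $1+r_j$ positions. They contribute a factor $e^{-\lambda(u_{j-1})}$ to the probability of validity. By (6) and $a(u_j)\le a(u_1)=g_k/b$,

$$\frac{\lambda(u_{j-1})}{1+r_j}=\frac{g_k}{a(u_j)(1+r_j)}\ge\frac{g_k}{\log(k/\delta)+2g_k/b}.$$

These groups partition the $L$ positions, so Lemma 6 proves (7). □

### A.4 Proof of the upper bound for longer lists

**Parameters.** Fix $\gamma>0$ with $\varepsilon+2\gamma<u_{k-2}$. Put $v_j=u_j$ for $j\le k-2$ and $v_{k-1}=\varepsilon+2\gamma$. Define

$$\lambda_j=-\log\Big(1-\frac{\varepsilon+\gamma}{v_j}\Big)\quad(0\le j<k),\qquad n_j=\Big\lfloor\frac{(1-\gamma)\,j\,\Delta}{\binom k2a(v_j)}\Big\rfloor\quad(1\le j<k).$$

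Set $n_k=0$, $n=1+\sum_jn_j$, $M=\lceil\Delta\rceil$, $N=\lceil\Delta^4\rceil$ and $H_*=\sum_{j<k}\lambda_j$. Asymptotics refer to $\delta\to0$. Their constants depend on $\beta,k,\gamma$ but not on $L$.

**The search.** We define two procedures by downward recursion on $j$. They ignore acceptances encountered along the way, which can only increase the cost.

$\mathrm{Step}(x,j)$, for $0\le j<k$:

1. Sample $M$ children of $x$.
2. Test each child $z$ with $N$ independent calls to $\mathrm{Run}(z,j+1)$. The child *passes* if position $|z|$ is absent from the final list of at least one call.
3. If at least $v_jM$ children fail, return a uniformly chosen failed child and call the step *blind*. Otherwise return a uniformly chosen passed child.

$\mathrm{Run}(x,j)$, for $1\le j\le k$:

1. Replace $x$ by $\mathrm{Step}(x,j)$ up to $n_j$ times, stopping if $|x|=L$. At the first blind step, return the result of a fresh call to $\mathrm{Run}(x,j+1)$ from the new prefix.
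2. If no step was blind, make a *final attempt* from $x$. Return the *endpoint* $x$ and the final attempt's trace and list. If $|x|=L$, the final trace is $x$ itself.

A *phase* from $x$ performs $z=\mathrm{Step}(x,0)$. If that step is blind, it continues with $\mathrm{Run}(z,1)$. Otherwise its endpoint is $z$. A *sweep* starts at the empty prefix and chains phases through their endpoints until it reaches length $L$. The search repeats sweeps.

A phase has at most $n$ steps outside its tests. Each level of recursion multiplies the cost by $O(nMN)=O(\Delta^6)$. A phase therefore uses $O(\Delta^{6k-1})$ attempts, and a sweep uses $O(L\Delta^{6k-1})$.

**Invalid children rarely pass.** For $j\ge1$, a non-blind step chooses any given child with probability at most $1/((1-v_j)M)$. A blind step does so with probability at most $1/(v_jM)$. The corresponding sub-probability laws of the chosen child are thus bounded by $e^{a(v_j)}\pi(\cdot\mid x)$ and $v_j^{-1}\pi(\cdot\mid x)$.

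Sum over the possible times of the blind step at each level. For every $z$ and $j\ge1$, the final trace of $\mathrm{Run}(z,j)$ then has law at most $D\,\pi(\cdot\mid z)$, where

$$D=\prod_{i=1}^{k-1}(n_i+1)\,v_i^{-1}e^{n_ia(v_i)}=O\big(\Delta^{k-1}\delta^{-(1-\gamma)}\big).$$

Let $x$ be valid. If an invalid child of $x$ passes, one of the final traces of its tests is missed. By (1), this has probability at most $MND\delta$. By Hoeffding's inequality, more than $(\varepsilon+\gamma)M$ children are invalid with probability at most $e^{-2\gamma^2M}$.

Outside these two events, a non-blind step is valid, and a blind step is valid with conditional probability at least $e^{-\lambda_j}$. Hence, for $0\le j<k$,

$$\mathbb E\big[e^{\lambda_j\mathbf 1\{\text{blind}\}};\ \mathrm{Step}(x,j)\text{ valid}\big]\ge1-\eta_1,\qquad \eta_1=MND\delta+e^{-2\gamma^2M}=e^{-\Omega(\Delta)}. \tag{11}$$

**A valid phase rarely has $k$ blind steps.** Consider a phase from a valid prefix. Let $J\le k$ count its blind steps outside tests, and put $H=\sum_{i<J}\lambda_i$.

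Suppose $J=k$ and the endpoint is valid. The final attempt is missed with probability at most $\delta$. If it is not missed, its list is either empty or contains a position beyond the endpoint. In both cases the list omits one of the $k$ blind positions.

For a sampled child $z$ at level $j$, let $q$ be the probability that $\mathrm{Run}(z,j+1)$ omits $|z|$ from its final list. If $z$ is chosen blindly, all $N$ of its tests retained that position, and the rest of the phase is an independent copy of those tests. The probability that $z$ is chosen blindly and then omitted is therefore at most $(1-q)^Nq\le1/N$. At most $nM$ children are sampled outside tests, so

$$\mathbb P(\text{endpoint valid},\ J=k)\le\delta+nM/N.$$

Iterating (11) and subtracting the contribution of this event gives

$$\mathbb E\big[e^H;\ \text{endpoint valid},\ J<k\big]\ge(1-\eta_1)^n-e^{H_*}(\delta+nM/N)=:1-\eta, \tag{12}$$

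where $\eta=O(\Delta^{-2})$.

**Success of a sweep.** Put $\kappa=\max_{1\le j<k}n_j^{-1}\sum_{i<j}\lambda_i$. A phase with $1\le J<k$ that ends before length $L$ advances at least $n_J$ positions. Thus $H$ is at most $\kappa$ times its advance, and the same holds when $J=0$. A phase that reaches length $L$ has $H\le H_*$.

Backward induction with (12) now shows that, from a valid prefix with $h\ge1$ positions left, the sweep ends in a valid trace with probability at least $e^{-H_*-\kappa h}(1-\eta)^h$. Consequently

$$C_L\le O(L\Delta^{6k-1})\,\exp\{(\kappa+O(\Delta^{-2}))L\}.$$

Let $\delta\to0$ and then $\gamma\to0$. Since $\lambda(u_i)$ increases in $i$, (6) gives

$$\kappa\Delta\ \longrightarrow\ \binom k2\max_{1\le j<k}\frac{a(u_j)}{j}\sum_{i<j}\lambda(u_i)\ \le\ \binom k2g_k.$$

Choosing first $\gamma$ and then $\delta_0$ small enough proves (8). □

### A.5 Proof of exact optimality

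Replace each score $Z$ by $U=-\log F(Z)$, a standard exponential variable. Almost surely, a trace is accepted exactly when its minimum $U$-value is at least $b$, and an attempt reveals the position and value of that minimum. Define $T_n(s)$ by the series in (9), and put $G_n(s)=\int_0^sT_n(r)\,dr$. The identity $\sum_{j=1}^n\binom{j+i-1}{i}=\binom{n+i}{i+1}$ gives

$$\sum_{j=1}^nG_j(s)=T_n(s)-1. \tag{13}$$

**The potential.** For a node $v$ of the search tree at depth $t$, put $n(v)=L-t+1$. Let $\ell_v$ be the largest minimum among past attempts through $v$, capped at $b$. For a fresh node, $\ell_v=0$. These values are nonincreasing along every path.

A node is *exposed* once it has been the minimum of a rejected attempt. It is *live* if neither it nor any ancestor is exposed. Before acceptance, the history specifies the values of exposed nodes and imposes only the constraints $U_v>\ell_v$ on the others. Given the history, the variables $U_v-\ell_v$ at unexposed nodes are therefore independent standard exponentials. Define

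$$\Psi=\sum_{v\text{ live}}G_{n(v)}(\ell_v).$$

Initially $\Psi=0$. After an acceptance, $\Psi\ge T_L(b)-1$ by (13).

**One attempt.** We claim that the conditional expected increase of $\Psi$ is at most the conditional probability of rejection.

Suppose first that the attempted path contains an exposed node, and let $v$ be the earliest one. The attempt is rejected with minimum at most $U_v$. Every ancestor $w$ of $v$ already has $\ell_w\ge U_v$. No live node changes, so the claim holds.

Otherwise the path $v_1,\dots,v_L$ is live. Let $S$ be its minimum, and put $I(s)=\{t:\ell_{v_t}<s\}$. This set is a terminal segment of the path. For $t\in I(s)$, the minimum occurs at $v_t$ with value in $ds$ with probability $\mathbb P(S>s)\,ds$.

First raise each bound on the path to $\max\{\ell_{v_t},\min(S,b)\}$. The expected gain in $\Psi$ is

$$\int_0^b\mathbb P(S>s)\sum_{t\in I(s)}T_{L-t+1}(s)\,ds.$$

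Next, if $S=s<b$ occurs at $v_t$, that node and its descendants cease to be live. They include $v_t,\dots,v_L$, all of which now have bound $s$. By (13), the loss is at least $T_{L-t+1}(s)-1$. The expected net increase is therefore at most

$$\int_0^b\mathbb P(S>s)\,|I(s)|\,ds=\mathbb P(S<b), \tag{14}$$

with equality if no live node lies off the attempted path.

**Optimality.** Sum these bounds over attempts and apply Fatou's lemma. Every search of finite expected cost makes at least $T_L(b)-1$ rejected attempts in expectation, so it costs at least $T_L(b)$.

Under argmax repair, the live nodes are exactly those of the retained prefix. Equality holds in (14), and $\Psi\le T_L(b)-1$ throughout. The expected number of rejections is therefore finite, and by bounded convergence it equals $T_L(b)-1$. This proves (9).

**Asymptotics.** Kummer's transformation gives $T_L(b)={}_1F_1(L;1;b)=e^b\mathcal L_{L-1}(-b)$, where $\mathcal L_n$ is the Laguerre polynomial. For fixed $b>0$, Perron's formula (Szegő, 1975, Theorem 8.22.3) states that
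$$\mathcal L_n(-b)\sim\frac{e^{-b/2}}{2\sqrt\pi\,(nb)^{1/4}}\,e^{2\sqrt{nb}}.$$
This yields (10). □
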